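# The Critical Prox-Parameter of Iterative Proximal-Point Methods for Monotone Stochastic Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the stochastic iterative proximal-point method of Koshal, Nedić and Shanbhag, which uses one sample and one projection per iteration and converges for strictly monotone maps. We ask how fast its prox-parameter $\theta_k$ must grow, relative to the steplength $\alpha_k$, to solve merely monotone problems. For deterministic parameter sequences, the critical growth is $\theta_k=1/\alpha_k$. If the products $\alpha_k\theta_k$ stay below some $c<1$, the method fails with probability one on a two-player bilinear game with Gaussian noise, even when each player chooses arbitrary sequences of its own. In that case the mean squared error has a floor of order $1-c$. If the products may approach $1$, however slowly, an alternating choice of parameters gives almost sure convergence for every solvable monotone Lipschitz problem over a closed convex set, under unbiased noise whose variance grows at most quadratically. Under a global error bound, suitably tuned parameters give a mean squared distance of $O(1/k)$ from the last iterate to the solution set.

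## I. Introduction

Given closed convex sets $K_1,\dots,K_N$ and a monotone map $F=(F_1,\dots,F_N)$ on their product $K$, the Cartesian variational inequality $\mathrm{VI}(K,F)$ asks for $x^*\in K$ such that

$$(x-x^*)^TF(x^*)\ge0\qquad\text{for all }x\in K.$$

In a stochastic Nash game, $F_i$ is the gradient of the expected cost of player $i$, and the player observes it with an error $w_i^k$. For this setting, Koshal, Nedić and Shanbhag [1] proposed the iterative proximal-point method

$$x_i^{k+1}=\Pi_{K_i}\big[x_i^k-\alpha_{k,i}\big(F_i(x^k)+\theta_{k,i}(x_i^k-x_i^{k-1})+w_i^k\big)\big].\tag{IPP}$$

We call $\beta_{k,i}=\alpha_{k,i}\theta_{k,i}$ the *prox-weight*. It is the weight that the update places on the previous iterate.

The classical proximal-point method needs only monotonicity, and so does the iterative Tikhonov method of [1]. The result for (IPP) in [1], however, requires strict monotonicity. It allows $\theta_{k,i}$ to grow without bound, but its conditions imply $\limsup_k\beta_{k,i}<1/2$. This leads to the question studied here: *can a faster growth of the prox-parameter replace strict monotonicity, and if so, how fast must it be?*

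Two lines of earlier work bear on this question.

*a) Negative momentum:* Without constraints, (IPP) is gradient play with momentum coefficient $-\beta_{k,i}$. With exact gradients and constant parameters, simultaneous updates of this kind do not converge on bilinear games, whereas alternating updates can [2], [3]. Shugart, Wang and Altschuler [4] recently proved convergence of alternating updates with momentum $-1/2$ for smooth unconstrained convex-concave problems, again with exact gradients.

*b) Stochastic extragradient methods:* Hsieh, Iutzeler, Malick and Mertikopoulos [5] showed that the stochastic extragradient method fails on a bilinear game for every steplength sequence. They also showed that, for $K=\mathbb R^d$, two steplengths on different time scales restore almost sure convergence; see also [6]. Their method is the instance of (IPP) with prox-weights $0,1,0,1,\dots$, so weight $1$ is known to suffice without constraints. Under an error bound, their mean squared error is $O(k^{-1/3})$, and it is $O(1/k)$ for affine maps. Convergence results for constrained monotone problems use other devices. These include growing batches [7], a bias correction that evaluates one sample at two points [8], and vanishing regularization or anchoring [1], [9].

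We obtain the following results for deterministic parameter sequences.

1) *A noise floor below the critical growth.* If $\limsup_k\beta_{k,i}<1$ for both players of a noisy bilinear game, then (IPP) reaches the equilibrium with probability zero (Proposition 1). No coordination, smallness or regularity of the steplengths is assumed. In particular, strict monotonicity cannot be dropped for any parameter choice admitted in [1]. The accompanying bound on the mean squared error also covers alternating updates such as those of [4].

2) *Convergence at the critical growth.* With common steplengths $\gamma_0,2\gamma_0,\gamma_1,2\gamma_1,\dots$ and suitable weights approaching $1$, (IPP) converges almost surely for solvable monotone Lipschitz problems with arbitrary closed convex strategy sets (Proposition 3). The approach to $1$ may be arbitrarily slow (Corollary 1). Some oscillation is unavoidable, since no common monotone sequence of weights in $[0,1]$ works (Proposition 2).

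3) *The deficit $1-\beta_k$ determines the error.* Under an error bound, and for a range of power-law parameters, the mean squared error is $O(1-\beta_k)$ (Proposition 4). This order matches the floor. It includes the rate $O(1/k)$ for nonlinear and constrained problems.

Section II states the assumptions and supporting results. Sections III and IV contain the lower bounds and the convergence analysis. Section V compares the two on the bilinear game, and Section VI concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\Pi_X$ is the projection onto $X$, and $N_K$ is the normal cone of $K$. For a random vector $X$ we write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$. For $p,q\in\mathbb R^2$ we write $p\wedge q=p_1q_2-p_2q_1$. The letter $C$ denotes absolute constants that may change from line to line.

## II. Problem Description

The parameters $\alpha_{k,i}>0$ and $\theta_{k,i}\ge0$ are deterministic. Let $\mathcal F_k$ be the $\sigma$-field generated by $x^{-1},x^0,w^0,\dots,w^{k-1}$.

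**Assumption 1.** *Let the following hold:*

*(a) The sets $K_i$ are closed and convex, and $K=\prod_iK_i\subseteq\mathbb R^d$.*

*(b) The map $F:K\to\mathbb R^d$ is monotone and Lipschitz continuous with a constant $L>0$. The solution set $X^*$ of $\mathrm{VI}(K,F)$ is nonempty.*

*(c) The points $x^{-1},x^0\in K$ are square integrable. For some $\nu$ and all $k$, almost surely $\mathbb E[w^k\mid\mathcal F_k]=0$ and $\mathbb E[\|w^k\|^2\mid\mathcal F_k]\le\nu^2(1+\|x^k\|^2)$.*

The set $X^*$ is closed and convex, and $F(x)^T(x-z)\ge0$ for all $x\in K$ and $z\in X^*$. We use the natural residuals

$$r_h(x)=\|x-\Pi_K[x-hF(x)]\|,\qquad r=r_{1/L},$$

which vanish exactly on $X^*$. For $0<h\le1/L$, the function $r_h$ is $3$-Lipschitz. Since $r_h(x)/h$ is nonincreasing in $h$ [10, Lemma 1], we also have

$$r_h(x)\ge hL\,r(x)\qquad\text{for }0<h\le1/L.\tag{1}$$

We rely on two known results. The first is the Robbins–Siegmund lemma [11, p. 50].

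**Lemma 1.** *Let $V_j\ge0$ be an adapted integrable sequence with $\mathbb E[V_{j+1}\mid\mathcal G_j]\le(1+s_j)V_j+s_j$, where $s_j\ge0$ are summable constants. Then $V_j$ converges almost surely and $\sup_j\mathbb EV_j<\infty$.*

The second follows from maximal monotonicity of $F+N_K$ [12, Theorem 3] and from [13, Theorem 3.1].

**Lemma 2.** *Let Assumption 1(a)–(b) hold. For each $z\in K$, there is a unique Lipschitz trajectory $\zeta:[0,\infty)\to K$ with $\zeta(0)=z$ and $-\dot\zeta-F(\zeta)\in N_K(\zeta)$ almost everywhere. It satisfies $\|\dot\zeta\|\le\|F(z)\|$, and $\zeta(t)$ depends continuously on $z$.*

For almost every $t$ and all $y\in K$, such a trajectory satisfies

$$\tfrac12\tfrac{d}{dt}\|\zeta-y\|^2\le-F(\zeta)^T(\zeta-y),\qquad\|\dot\zeta\|^2=-F(\zeta)^T\dot\zeta.\tag{2}$$

The equality holds because $\zeta(t\pm\epsilon)\in K$, so $\dot\zeta(t)$ is orthogonal to $N_K(\zeta(t))$.

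## III. Prox-Parameters Below the Critical Growth

Consider the game in which players 1 and 2 minimize $\mathbb E[x_1x_2+\xi_1x_1]$ and $\mathbb E[-x_1x_2+\xi_2x_2]$ over $\mathbb R$. That is,

$$K=\mathbb R^2,\qquad F(x)=(x_2,-x_1)^T,\qquad w^k\sim\mathcal N(0,\sigma^2I),\tag{G}$$

where $\sigma>0$ and the errors are independent of one another and of the initial points. Assumption 1 holds with $L=1$ and $X^*=\{0\}$.

To converge, the method must contract the area of a set of initial points. We show that every such contraction injects a proportional amount of noise. The use of area to study learning in zero-sum games goes back at least to [14].

### A. A Hardy-Type Inequality

The proof of the next lemma follows the classical proof of Hardy's inequality [15, Theorem 326].

**Lemma 3.** *Let $c\in[0,1)$, $\beta_m,\dots,\beta_{n-1}\in[0,c]$ and $p_m,\dots,p_n\in\mathbb R^2$. Put $h_n=p_n$ and, for $k<n$, put $h_k=p_k+\beta_kp_{k+1}$ and $\Delta_k=h_k-h_{k+1}$. Then there are vectors $g_m,\dots,g_n$ such that each $h_k+g_k$ is a scalar multiple of $p_k$, and*

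$$\sum_{k=m}^n\|g_k\|^2\le\Big(\frac{2c}{1-c}\Big)^2\sum_{k=m}^{n-1}\|\Delta_k\|^2.$$

*Proof:* For $c=0$ take $g_k=0$. Otherwise, define $s_n=1$ and $s_k=1-\beta_ks_{k+1}$, so that $s_k\in[1-c,1]$. Let $q_k=p_k/s_k$ and $g_k=q_k-h_k$. Let $y_k=q_k-q_{k+1}$ for $k<n$, and $y_n=0$. Since $h_k=s_kq_k+(1-s_k)q_{k+1}$ for $k<n$, we have

$$g_k=(1-s_k)y_k,\qquad\Delta_k=s_ky_k+(1-s_{k+1})y_{k+1}.$$

From $2y_k^Ty_{k+1}\ge-\|y_k\|^2-\|y_{k+1}\|^2$ it follows that

$$2\Delta_k^Ty_k\ge s_k\|y_k\|^2+(s_k+s_{k+1}-1)\|y_k\|^2-(1-s_{k+1})\|y_{k+1}\|^2.$$

Here $s_k+s_{k+1}-1=(1-\beta_k)s_{k+1}\ge\frac{1-c}{c}(1-s_k)$. Multiply the inequality by $1-s_k=\beta_ks_{k+1}$, and set $E_k=s_k(1-s_k)\|y_k\|^2$. This gives

$$2\Delta_k^Tg_k\ge E_k-\beta_kE_{k+1}+\tfrac{1-c}{c}\|g_k\|^2.$$

Since $E_n=0$, $g_n=0$ and $\beta_k\le1$, summation yields $\frac{1-c}{c}\sum\|g_k\|^2\le2\sum\Delta_k^Tg_k$. The Cauchy–Schwarz inequality completes the proof. ∎

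### B. The Noise Floor

**Proposition 1.** *Apply (IPP) to the game (G) with arbitrary player-specific parameters.*

*(a) Let $x^{-1}=x^0$ and $\mathbb E[x^0(x^0)^T]=R^2I$. If $\beta_{k,i}\le c<1$ for $k<n$ and $i=1,2$, then*

$$\mathbb E\|x^n\|^2\ge2\min\Big\{R^2,\ \frac{1-c}{1+3c}\,\sigma^2\Big\}.$$

*(b) If $\limsup_k\beta_{k,i}<1$ for $i=1,2$, then $\mathbb P(x^k\to0)=0$ for all initial points.*

*Proof:* Fix $n$. Set $p_n^1=(1,0)^T$, $p_n^2=(0,1)^T$ and $p_{n+1}^i=0$, and define backwards

$$\begin{aligned}p_k^1&=(1-\beta_{k,1})p_{k+1}^1+\beta_{k+1,1}p_{k+2}^1+\alpha_{k,2}p_{k+1}^2,\\ p_k^2&=(1-\beta_{k,2})p_{k+1}^2+\beta_{k+1,2}p_{k+2}^2-\alpha_{k,1}p_{k+1}^1.\end{aligned}\tag{3}$$

Substituting (IPP) and using backward induction on $m$, we obtain

$$x^n=\sum_{i=1}^2\big(p_m^ix_i^m+\beta_{m,i}p_{m+1}^ix_i^{m-1}\big)-\sum_{k=m}^{n-1}\sum_{i=1}^2\alpha_{k,i}p_{k+1}^iw_i^k.\tag{4}$$

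Let $h_k^i=p_k^i+\beta_{k,i}p_{k+1}^i$ and $\Delta_k^i=h_k^i-h_{k+1}^i$. By (3),

$$\Delta_k^1=\alpha_{k,2}p_{k+1}^2,\qquad\Delta_k^2=-\alpha_{k,1}p_{k+1}^1.\tag{5}$$

Hence the noise term in (4) has second moment $\sigma^2Q_m$, where

$$Q_m=\sum_{k=m}^{n-1}\big(\|\Delta_k^1\|^2+\|\Delta_k^2\|^2\big).$$

Suppose that $\beta_{k,i}\le c$ for $m\le k<n$, and let $g_k^i$ be given by Lemma 3 for player $i$. Consider the area $\omega_k=h_k^1\wedge h_k^2$, for which $\omega_n=1$. By (5), $\Delta_k^1$ is parallel to $h_{k+1}^2+g_{k+1}^2$, and $\Delta_k^2$ is parallel to $h_{k+1}^1+g_{k+1}^1$. Therefore

$$\begin{aligned}\omega_k-\omega_{k+1}&=\Delta_k^1\wedge h_{k+1}^2+h_{k+1}^1\wedge\Delta_k^2+\Delta_k^1\wedge\Delta_k^2\\&=-\Delta_k^1\wedge g_{k+1}^2-g_{k+1}^1\wedge\Delta_k^2+\Delta_k^1\wedge\Delta_k^2.\end{aligned}$$

Summing over $k$, and applying the Cauchy–Schwarz inequality and Lemma 3, we arrive at

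$$|1-\omega_m|\le\Big(1+\frac{4c}{1-c}\Big)\Big(\sum_k\|\Delta_k^1\|^2\Big)^{1/2}\Big(\sum_k\|\Delta_k^2\|^2\Big)^{1/2}\le\frac{1+3c}{2(1-c)}\,Q_m.\tag{6}$$

(a) For $m=0$, the first sum in (4) is $h_0^1x_1^0+h_0^2x_2^0$. By (6),

$$\mathbb E\|x^n\|^2=R^2\big(\|h_0^1\|^2+\|h_0^2\|^2\big)+\sigma^2Q_0\ge2R^2|\omega_0|+\frac{2(1-c)\sigma^2}{1+3c}|1-\omega_0|.$$

The claim follows from $|\omega_0|+|1-\omega_0|\ge1$.

(b) Choose $m$ and $c<1$ such that $\beta_{k,i}\le c$ for all $k\ge m$. Let $\underline\alpha$ be the least of the four steplengths used at iterations $m$ and $m+1$. For $n\ge m+2$, relation (5) gives

$$\|h_{m+1}^i\|\le\|p_{m+1}^i\|+\|p_{m+2}^i\|\le2\sqrt{Q_m}/\underline\alpha.$$

Combining this with (6) at index $m+1$, we get

$$1\le|\omega_{m+1}|+|1-\omega_{m+1}|\le\Big(\frac4{\underline\alpha^2}+\frac{1+3c}{2(1-c)}\Big)Q_m.$$

Thus $Q_m\ge q$ for some $q>0$ that does not depend on $n$. Given $\mathcal F_m$, the vector $x^n$ is Gaussian, and one of its coordinates has variance at least $\sigma^2q/2$. So $\mathbb P(\|x^n\|\le\epsilon)\le2\epsilon/(\sigma\sqrt{\pi q})$ for all $n\ge m+2$. By Fatou's lemma, $\mathbb P(x^n\to0)$ obeys the same bound for every $\epsilon>0$. ∎

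**Remark 1.** Part (a) also holds for alternating updates, in which player 2 uses $x_1^{k+1}$ in place of $x_1^k$. Take $p_n^1=(1,\alpha_{n-1,2})^T$, and replace the last term in the first line of (3) by $\alpha_{k-1,2}p_k^2$, with $\alpha_{-1,2}=0$. Then (4) holds for $m=0$, its noise term has second moment at least $\sigma^2Q_0$, and $\omega_n=1$. Now $\Delta_k^1=\alpha_{k-1,2}p_k^2$, so

$$\omega_k-\omega_{k+1}=\Delta_k^1\wedge h_k^2+h_{k+1}^1\wedge\Delta_k^2=-\Delta_k^1\wedge g_k^2-g_{k+1}^1\wedge\Delta_k^2.$$

This again gives (6).

It is not enough to let the weights increase to $1$.

**Proposition 2.** *Apply (IPP) to (G) with common parameters $\alpha_k,\beta_k$ and a deterministic point $x^{-1}=x^0\neq0$. If $\{\beta_k\}\subset[0,1]$ is monotone, then $x^k$ does not converge to $0$ almost surely.*

*Proof:* A nonincreasing sequence is either identically $1$ or covered by Proposition 1(b). So let $\{\beta_k\}$ be nondecreasing. Put $P_k=\mathbb E[(x^k)^Tx^{k-1}]$ and $y_k=\mathbb E\|x^k\|^2-P_k$. Since $x^TF(x)=0$ and $2P_{k+1}\le\mathbb E\|x^k\|^2+\mathbb E\|x^{k+1}\|^2$, we have

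$$P_{k+1}=P_k+(1-\beta_k)y_k,\qquad y_{k+1}\ge-\beta_ky_k,\qquad y_0=0.$$

If $y_k\ge0$, then $P_{k+1}\ge P_k$. If $y_k<0$, then $k\ge1$ and $y_k\ge-y_{k-1}$, and $1-\beta_k\le1-\beta_{k-1}$ gives $P_{k+1}\ge P_{k-1}$. By induction, $P_k\ge\|x^0\|^2$ for all $k$. So $x^k$ does not tend to $0$ in mean square. As the iterates are Gaussian, they do not tend to $0$ in probability either. ∎

## IV. Convergence at the Critical Growth

When the weights are close to $1$, the odd and the even iterates form two slowly moving sequences, and each is driven by samples taken at the other. We give the two sequences different speeds. The analysis shows that they stay close to each other, and that two such sequences can stay close only near a solution.

**Assumption 2.** *For all sufficiently large $j$ and all players $i$, let*

$$\alpha_{2j,i}=\gamma_j,\qquad\alpha_{2j+1,i}=2\gamma_j,\qquad\beta_{2j,i}=\frac4{4+\delta_j},\qquad\beta_{2j+1,i}=1-\delta_j,$$

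*where $\gamma_j>0$ and $\delta_j\in(0,1]$ satisfy the following:*

*(a) The ratio $\rho_j=\gamma_j/\delta_j$ is nonincreasing, and $\rho_j\le1/(12L)$.*

*(b) $\sum_j\gamma_j^2<\infty$ and $\sum_j\gamma_j^2/\delta_j=\infty$.*

Every iterate is square integrable. So we may discard finitely many iterations and suppose that Assumption 2 holds for all $j\ge0$. Assumptions 1 and 2 are in force in Lemmas 4–7. We write

$$u^j=x^{2j-1},\qquad v^j=x^{2j},\qquad e^j=u^j-v^j,\qquad\hat e^j=u^{j+1}-v^j.$$

With $G^j=F(v^j)+w^{2j}$ and $\hat G^j=F(u^{j+1})+w^{2j+1}$, the method reads

$$u^{j+1}=\Pi_K\Big[u^j-\frac{\delta_j}{4+\delta_j}e^j-\gamma_jG^j\Big],\qquad v^{j+1}=\Pi_K\big[v^j+\delta_j\hat e^j-2\gamma_j\hat G^j\big].\tag{7}$$

### A. A Descent Relation

Define $V_j(z)=4\|u^j-z\|^2+\|v^j-z\|^2+2\|e^j\|^2$.

**Lemma 4.** *For every square integrable $\mathcal F_{2j}$-measurable $z$ with values in $X^*$,*

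$$\mathbb E[V_{j+1}(z)\mid\mathcal F_{2j}]\le V_j(z)-\frac{\delta_j}2\mathbb E\big[\|e^j\|^2+\|\hat e^j\|^2\mid\mathcal F_{2j}\big]+84\gamma_j^2\,\mathbb E\big[\|G^j\|^2+\|\hat G^j\|^2\mid\mathcal F_{2j}\big].$$

*Proof:* Let $x,y,z\in K$, $p>0$ and $x^+=\Pi_K[(1-\beta)x+\beta y-\alpha G]$. The projection does not increase the distance to $z$ or to $x$. Expanding both squared distances gives

$$\begin{aligned}p\|x^+-z\|^2+2\|x^+-x\|^2\le{}&p(1-\beta)\|x-z\|^2+p\beta\|y-z\|^2+\big(2\beta^2-p\beta(1-\beta)\big)\|x-y\|^2\\&-2p\alpha G^T(x-z)+2(p+2)\alpha\beta G^T(x-y)+(p+2)\alpha^2\|G\|^2.\end{aligned}\tag{8}$$

Drop the index $j$, and mark the index $j+1$ by a plus sign. Apply (8) to the first update in (7), with $x=v$, $y=u$, $p=4+\delta$ and $\beta=4/(4+\delta)$. Since $2\beta^2-4(1-\beta)\le2-6(1-\beta)\le2-\delta$, we get

$$\begin{aligned}(4+\delta)\|u^+-z\|^2+2\|\hat e\|^2\le{}&\delta\|v-z\|^2+4\|u-z\|^2+(2-\delta)\|e\|^2\\&-2(4+\delta)\gamma G^T(v-z)-(12-\beta\delta)\gamma G^Te+7\gamma^2\|G\|^2.\end{aligned}$$

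Apply (8) to the second update, with $x=u^+$, $y=v$, $p=1$ and weight $1-\delta$:

$$\begin{aligned}\|v^+-z\|^2+2\|e^+\|^2\le{}&\delta\|u^+-z\|^2+(1-\delta)\|v-z\|^2+(2-2\delta)\|\hat e\|^2\\&-4\gamma\hat G^T(u^+-z)+12(1-\delta)\gamma\hat G^T\hat e+12\gamma^2\|\hat G\|^2.\end{aligned}$$

Add the two relations and take expectations given $\mathcal F_{2j}$. The terms linear in the errors vanish, because $u^+$ and $\hat e$ are $\mathcal F_{2j+1}$-measurable. Also, $F(v)^T(v-z)\ge0$ and $F(u^+)^T(u^+-z)\ge0$. Hence the conditional expectation of $V^+-V$ is at most that of

$$-\delta\|e\|^2-2\delta\|\hat e\|^2+7\gamma^2\|G\|^2+12\gamma^2\|\hat G\|^2+T,$$

where

$$T=12(1-\delta)\gamma F(u^+)^T\hat e-(12-\beta\delta)\gamma F(v)^Te.$$

To estimate $T$, write

$$F(u^+)^T\hat e-F(v)^Te=(F(u^+)-F(v))^T\hat e+F(v)^T(u^+-u).$$

By (7), $\|u^+-u\|\le\frac\delta4\|e\|+\gamma\|G\|$. Using $12L\gamma\le\delta\le1$ and then Young's inequality, we obtain

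$$\begin{aligned}T&\le\delta\|\hat e\|^2+4\delta\gamma\|F(v)\|\|e\|+12\gamma^2\|F(v)\|\|G\|+12\delta\gamma\|F(u^+)\|\|\hat e\|\\&\le\tfrac\delta2\|e\|^2+\tfrac{3\delta}2\|\hat e\|^2+\gamma^2\big(14\|F(v)\|^2+6\|G\|^2+72\|F(u^+)\|^2\big).\end{aligned}$$

Finally, the conditional second moments of $F(v)$ and $F(u^+)$ are at most those of $G$ and $\hat G$. ∎

Fix $z\in X^*$. By Assumption 1 and (7), the conditional expectation of $\|G^j\|^2+\|\hat G^j\|^2$ is at most a constant multiple of $1+V_j(z)$, uniformly in $j$. Lemma 1 therefore shows that

$$V_j(z)\text{ converges almost surely.}\tag{9}$$

It also gives $\sup_j\mathbb EV_j(z)<\infty$, so there is $M<\infty$ with $|F(x^k)|_2\le M$ and $|w^k|_2\le M$ for all $k$. Define

$$D_j=\mathbb E\Big[\min_{z\in X^*}V_j(z)\Big],\qquad\varepsilon_j=\delta_j\big(|e^j|_2^2+|\hat e^j|_2^2\big)+M^2\gamma_j^2.$$

The minimum is attained at $z=\Pi_{X^*}[(4u^j+v^j)/5]$. With this choice, Lemma 4 gives

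$$D_{j+1}\le D_j-\tfrac12\varepsilon_j+CM^2\gamma_j^2,\qquad\text{and hence}\qquad\sum_j\varepsilon_j<\infty.\tag{10}$$

### B. One Trajectory at Two Speeds

Relation (10) controls the distance between the two sequences, but it contains no measure of optimality. To obtain one, we compare both sequences with a single trajectory from Lemma 2, in the spirit of the ODE method [16].

**Lemma 5.** *If $0<h\le1/L$, every trajectory satisfies $r_h(\zeta(2h))\le3\|\zeta(2h)-\zeta(h)\|$.*

*Proof:* Let $z=\zeta(2h)$ and $\ell=\|z-\zeta(h)\|$. For $s\in[h,2h]$, the equality in (2) gives

$$\begin{aligned}F(\zeta(s))^T(\zeta(s)-z)&=\int_s^{2h}\Big(\|\dot\zeta(t)\|^2+\big(F(\zeta(t))-F(\zeta(s))\big)^T\dot\zeta(t)\Big)dt\\&\ge\int_s^{2h}\|\dot\zeta\|^2dt-L\Big(\int_s^{2h}\|\dot\zeta\|\,dt\Big)^2\ge0.\end{aligned}\tag{11}$$

The last step uses the Cauchy–Schwarz inequality and $hL\le1$. By the inequality in (2), it follows that $\|\zeta(s)-z\|\le\ell$ on $[h,2h]$.

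Let $y=\Pi_K[z-hF(z)]$ and $\varrho=\|z-y\|=r_h(z)$. The projection inequality gives $hF(z)^T(z-y)\ge\varrho^2$. Integrating (2) and using (11), we find

$$\tfrac12\varrho^2-\tfrac12\|\zeta(h)-y\|^2\le-\int_h^{2h}F(\zeta(s))^T(z-y)\,ds\le-\varrho^2+\ell\varrho.$$

Since $\|\zeta(h)-y\|\le\varrho+\ell$, we get $\varrho^2\le2\ell\varrho+\ell^2/2$. Hence $\varrho\le3\ell$. ∎

**Lemma 6.** *Let $m<l$ satisfy $\sum_{j=m}^{l-1}\delta_j\le6$. Let $h=\sum_{j=m}^{l-1}\gamma_j$, and let $\zeta$ be the trajectory starting at $v^m$. Then*

$$|u^l-\zeta(h)|_2+|v^l-\zeta(2h)|_2\le|e^m|_2+C\Big(\sum_{j=m}^{l-1}\varepsilon_j\Big)^{1/2}.$$

*Proof:* We treat both sequences at once. Let $(y^j,\eta_j,\xi^j,b_j)$ denote either

$$(u^j,\ \gamma_j,\ w^{2j},\ \delta_j\|e^j\|)\qquad\text{or}\qquad(v^j,\ 2\gamma_j,\ w^{2j+1},\ 2\delta_j\|\hat e^j\|).$$

Put $\tilde y=\Pi_K[y^j-\eta_j(F(y^j)+\xi^j)]$. By (7), Lipschitz continuity and $12L\gamma_j\le\delta_j$, we have $\|y^{j+1}-\tilde y\|\le b_j$.

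Let $t_m=0$ and $t_{j+1}=t_j+\eta_j$. Nonexpansiveness of the projection gives

$$\|\tilde y-\zeta(t_{j+1})\|^2\le\|y^j-\zeta(t_{j+1})\|^2-2\eta_j(F(y^j)+\xi^j)^T(y^j-\zeta(t_{j+1}))+\eta_j^2\|F(y^j)+\xi^j\|^2.$$

By (2) and monotonicity,

$$\|y^j-\zeta(t_{j+1})\|^2\le\|y^j-\zeta(t_j)\|^2+2\int_{t_j}^{t_{j+1}}F(y^j)^T(y^j-\zeta(s))\,ds.$$

When these relations are combined, the terms linear in $F(y^j)$ add up to

$$2\int_{t_j}^{t_{j+1}}F(y^j)^T(\zeta(t_{j+1})-\zeta(s))\,ds\le\eta_j^2\|F(y^j)\|\|F(v^m)\|.$$

The term linear in $\xi^j$ has mean zero, since $y^j$ and the whole trajectory are $\mathcal F_{2j}$-measurable. Thus $a_j=|y^j-\zeta(t_j)|_2$ satisfies $a_{j+1}\le(a_j^2+3M^2\eta_j^2)^{1/2}+|b_j|_2$. By induction,

$$a_l\le\Big(a_m^2+3M^2\sum_j\eta_j^2\Big)^{1/2}+\sum_j|b_j|_2.$$

Here $a_m$ equals $|e^m|_2$ in the first case and $0$ in the second. The Cauchy–Schwarz inequality gives $\sum_j|b_j|_2\le2(6\sum_j\varepsilon_j)^{1/2}$, and the result follows. ∎

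Assumption 2 implies $\sum_j\delta_j=\infty$, because $\gamma_j^2/\delta_j=\rho_j^2\delta_j$. We may therefore split the indices into consecutive finite intervals $I_0,I_1,\dots$ with $1\le\sum_{j\in I_n}\delta_j\le2$. For $n\ge1$, let

$$W_n=I_{n-1}\cup I_n\cup I_{n+1},\qquad\tau_n=\sum_{j\in I_n}\gamma_j,\qquad\mathcal E_n=\sum_{j\in W_n}\varepsilon_j.$$

Note that $\sum_{j\in W_n}\gamma_j\le1/(2L)$. Since $\rho_j$ is nonincreasing, $\tau_n\ge\rho_j$ for every index $j$ beyond $I_n$. In particular, $\sum_{j\in I_{n+1}}\gamma_j^2/\delta_j\le2\tau_n^2$, so

$$\sum_n\tau_n^2=\infty.\tag{12}$$

**Lemma 7.** *For each $n\ge1$, there is a deterministic index $l_n\in I_{n+1}$ such that*

$$(L\tau_n)^2\,\mathbb E[r(v^{l_n})^2]+|e^{l_n}|_2^2\le C\mathcal E_n.$$

*Proof:* Let $m$ and $l$ minimize $|e^j|_2$ over $I_{n-1}$ and $I_{n+1}$, respectively. The $\delta_j$ sum to at least $1$ on each interval, so $|e^m|_2^2\le\mathcal E_n$ and $|e^l|_2^2\le\mathcal E_n$. Take $h$ and $\zeta$ as in Lemma 6, and note that $\tau_n\le h\le1/L$. That lemma and the bound on $e^l=u^l-v^l$ give

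$$|v^l-\zeta(2h)|_2+|\zeta(2h)-\zeta(h)|_2\le C\sqrt{\mathcal E_n}.$$

By (1), the Lipschitz property of $r_h$ and Lemma 5,

$$L\tau_n\,r(v^l)\le r_h(v^l)\le3\|v^l-\zeta(2h)\|+3\|\zeta(2h)-\zeta(h)\|.$$

Taking second moments proves the claim with $l_n=l$. ∎

### C. Almost Sure Convergence

**Proposition 3.** *Let Assumptions 1 and 2 hold. Then the sequence generated by (IPP) converges almost surely to a random point of $X^*$.*

*Proof:* By (10), $\sum_n\mathcal E_n<\infty$. In view of (12) and Lemma 7, both $r(v^l)$ and $e^l$ tend to $0$ in mean square along a deterministic sequence of indices $l\to\infty$. They tend to $0$ almost surely along a subsequence.

The functions $\sqrt{V_j(\cdot)}$ are $\sqrt5$-Lipschitz. Applying (9) to a countable dense subset of $X^*$, we see that almost surely $V_j(z)$ converges for all $z\in X^*$ simultaneously. In particular, the iterates are almost surely bounded.

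Along the subsequence, $v^l$ thus has an accumulation point $\bar x$. It lies in $X^*$ by continuity of $r$. Since $e^l\to0$, we have $\liminf_jV_j(\bar x)=0$. Therefore $V_j(\bar x)\to0$, which means that $x^k\to\bar x$. ∎

**Remark 2.** Each player may multiply all of its steplengths by a private constant $\lambda_i>0$ while keeping the same weights. The substitution $x_i=\sqrt{\lambda_i}\,y_i$ reduces this scheme to the common one. The new map is monotone and has Lipschitz constant $L\max_i\lambda_i$, which replaces $L$ in Assumption 2(a).

Propositions 1 and 3 together answer the question of the introduction.

**Corollary 1.** *Let $\{c_k\}\subset[0,1]$ be nondecreasing.*

*(a) If $\lim_kc_k<1$, then every parameter choice with $\alpha_{k,i}\theta_{k,i}\le c_k$ fails on (G) with probability one.*

*(b) If $\lim_kc_k=1$, then there is a single choice with $\alpha_k\theta_k\le c_k$, common to all players and independent of the problem, for which (IPP) converges almost surely to a solution whenever Assumption 1 holds.*

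*Proof:* Part (a) is Proposition 1(b). For (b), let $\delta_j=\max\{5(1-c_{2j}),1/(j+1)\}$. Then $\delta_j\downarrow0$ and $\sum_j\delta_j=\infty$. Once $\delta_j\le1$, both weights in Assumption 2 are at most $1-\delta_j/5\le c_{2j}$.

Split all large indices into consecutive finite intervals $S_1,S_2,\dots$ such that $\delta_j\le2^{-s}$ on $S_s$ and $T_s=\sum_{j\in S_s}\delta_j$ increases to infinity. Set $\gamma_j=\delta_j/\sqrt{T_s}$ on $S_s$. Then $\rho_j\downarrow0$, so Assumption 2(a) eventually holds for every $L$. Assumption 2(b) holds because

$$\sum_{j\in S_s}\gamma_j^2/\delta_j=1,\qquad\sum_{j\in S_s}\gamma_j^2\le2^{-s}.$$

In the finitely many earlier iterations, take $\alpha_k=1$ and $\theta_k=0$. Proposition 3 now applies. ∎

### D. Rate of Convergence

We now suppose that, for some $\mu>0$,

$$\operatorname{dist}(x,X^*)\le\mu\,r(x)\qquad\text{for all }x\in K.\tag{13}$$

This holds, for example, for affine maps on bounded polyhedra, by the local error bound for affine problems [17, Chapter 6] and compactness. Matrix games are therefore included.

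**Proposition 4.** *There is an absolute constant $C_0$ with the following property. Let Assumptions 1 and 2 and relation (13) hold, with $\gamma_j=A(j+J)^{-a}$ and $\delta_j=B(j+J)^{-b}$ for some $A,B,J>0$. If*

$$\liminf_{j\to\infty}\ jL^2\gamma_j^2/\delta_j\ge C_0(1+\mu)^2,\tag{14}$$

*then $\mathbb E[\operatorname{dist}(x^k,X^*)^2]=O(k^{-b})$.*

*Proof:* Let $m$ be the first index in $W_n$, let $m'$ be the first index after $W_n$, and put $\Gamma=M^2\sum_{j\in W_n}\gamma_j^2$. By (10),

$$\mathcal E_n\le2(D_m-D_{m'})+C\Gamma,\qquad D_{m'}\le D_{l_n}+C\Gamma.$$

Evaluate $V_{l_n}$ at $\Pi_{X^*}[v^{l_n}]$, and use (13), Lemma 7 and $L\tau_n\le1$. This gives $(L\tau_n)^2D_{l_n}\le C(1+\mu)^2\mathcal E_n$. Combining the three estimates with $\tau_n\ge\rho_{m'}$, we obtain

$$(1+\kappa\rho_{m'}^2)D_{m'}\le D_m+C\Gamma,\qquad\kappa=\frac{c_0L^2}{(1+\mu)^2},\tag{15}$$

where $c_0\in(0,1]$ is absolute. Take $C_0=72/c_0$.

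For large $j$, condition (14) gives $(j+J)\gamma_j^2/\delta_j\ge36/\kappa$. Together with Assumption 2(a), this implies $(j+J)\delta_j\ge6$. These bounds and Assumption 2 force $0\le b\le1$ and $0\le2a-b\le1$.

Let $n$ be large, and put $t=m+J$ and $t'=m'+J$. From $\sum_{j\in W_n}\delta_j\le6$ we get $\log(t'/t)\le1$ and $t'-t\le6/\delta_{m'}$. In particular $t'\le3t$, so

$$\frac{\delta_m}{\delta_{m'}}\le\frac{t'}t\le1+\frac{18}{t'\delta_{m'}}\le1+\frac\kappa2\rho_{m'}^2,\qquad\Gamma\le6M^2\frac{\gamma_m^2}{\delta_m}\le18M^2\rho_{m'}^2\delta_{m'}.$$

By (15), the bound $D_m\le Q\delta_m$ therefore implies $D_{m'}\le Q\delta_{m'}$ whenever $Q$ exceeds a suitable multiple of $M^2/\kappa$. We apply this successively to the adjacent windows $W_n,W_{n+3},W_{n+6},\dots$. Within a window, $D_j\le D_m+C\Gamma$ by (10). Hence $D_j=O(\delta_j)$. Since $\min_{z\in X^*}V_j(z)$ dominates the squared distances of both $u^j$ and $v^j$ to $X^*$, the proof is complete. ∎

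We close this section with two parameter choices that satisfy Assumption 2 and (14).

- Take $0<b<1$ and $\max\{b,1/2\}<a<(1+b)/2$, with any $A,B>0$. The rate is $O(k^{-b})$, and neither $L$ nor $\mu$ needs to be known.
- Take $a=b=1$, $B=12LA$, $J\ge B$ and $A\ge12C_0(1+\mu)^2/L$. The rate is $O(1/k)$. This order is optimal, since the problem class contains the estimation of a Gaussian mean.

## V. Case Study

We return to the game (G), for which (13) holds with $\mu=1$, and examine how tight the bounds are.

*a) Vanishing deficits:* Use the parameters of Proposition 4 from the first iteration on, and initialize as in Proposition 1(a) with $R>0$. All weights used before iteration $n$ are at most $1-\delta_n/5$. Hence

$$2\min\{R^2,\ \sigma^2\delta_n/20\}\le\mathbb E\|x^n\|^2=O(\delta_n).$$

So the error is of exact order $\delta_n$. No other parameters that obey the same bound on the weights can improve this order.

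*b) A fixed bound on the weights:* Let $1/2<c<1$, and alternate between $(\alpha,\beta)=(\gamma,0)$ and $(\alpha,\beta)=(\eta,c)$, where $\eta=(1-c)\gamma$. Identifying $\mathbb R^2$ with $\mathbb C$, we have $F(x)=-\mathrm ix$ and

$$x^{2j+2}=(1+2\mathrm i\eta-\eta\gamma)x^{2j}-\eta(1+\mathrm i\gamma)w^{2j}-\eta w^{2j+1}.$$

For small $\gamma$, this recursion is stable, and

$$\lim_{j\to\infty}\mathbb E\|x^{2j}\|^2=\frac{2\sigma^2(2+\gamma^2)}{2/(1-c)-4-\gamma^2}.$$

As $\gamma\to0$, the right-hand side tends to $2\sigma^2(1-c)/(2c-1)$. The floor in Proposition 1(a) is thus sharp within a factor that tends to $4$ as $c\to1$.

## VI. Concluding Remarks

For deterministic parameters, the iterative proximal-point method can be made to solve all monotone stochastic problems satisfying Assumption 1 exactly when its prox-weight is allowed to approach $1$. Below this threshold, contraction of area cannot outrun the noise that it injects. At the threshold, the method separates into two sequences with different speeds, and their disagreement takes over the role of strict monotonicity.

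Several matters are not settled here. The lower bound does not cover parameters that adapt to the observed samples, and its best constant is not determined. The convergence result requires the players to share the parity of the iteration and the sequences $\gamma_j$ and $\delta_j$, apart from the factors in Remark 2. We have not proved a last-iterate rate in the absence of an error bound.
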